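# Halpern-type algorithms in Hilbert spaces: a square-root gap between affine and nonlinear mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_n$ be the worst-case residual after $n$ steps of Halpern's iteration, started at its anchor, over all nonexpansive mappings in Hilbert spaces with a fixed point within distance one of the anchor. Let $L_n$ be the same quantity for affine mappings. We prove that $R_n\le4\sqrt{n+1}\,L_n$ for every control sequence, and for each large $n$ we construct a control sequence with $R_n\ge c\sqrt{n/\log n}\,L_n$. For each $\eta\in(0,1)$ we also construct one sequence, satisfying the usual control conditions, such that $L_n\le(2+\eta)/(n+1)$ for all $n$, while one nonexpansive mapping of $\ell^2$ has residual at least $c_\eta n^{-1/2}(\log n)^{-3}$ for all large $n$. As a consequence, the variation estimate behind Jung's perturbed control condition can be sharp up to logarithms even when the algorithm is almost optimal on every affine problem.

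*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 47J26, 65J15, 11L07.

*Key words and phrases.* Nonexpansive mapping, strictly pseudocontractive mapping, Halpern iteration, asymptotic regularity, control condition, von Neumann's inequality, minimum-norm point.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. A mapping $S:C\to H$ is *nonexpansive* if it is $1$-Lipschitz. For $0\le k<1$, a mapping $T:C\to H$ is *$k$-strictly pseudocontractive* exactly when $S=kI+(1-k)T$ is nonexpansive.

Jung [8] studied an explicit algorithm for an optimization problem over the fixed point set of such a mapping $T$, with $C$ a closed subspace. For the minimum-norm problem it reads
$$x_{n+1}=(1-\alpha_n)P_CSx_n, \tag{1.1}$$
where $P_C$ is the metric projection and $\{\alpha_n\}\subset(0,1)$ is the *control sequence*. He proved strong convergence provided that $x_{n+1}-x_n\rightharpoonup0$ and

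- (C1) $\alpha_n\to0$;
- (C2) $\sum\alpha_n=\infty$.

He derived the required asymptotic regularity from either of the following, the second being his perturbed control condition:

- (C3) $\sum|\alpha_{n+1}-\alpha_n|<\infty$, or $\alpha_n/\alpha_{n+1}\to1$;
- (C4) $|\alpha_{n+1}-\alpha_n|\le o(\alpha_{n+1})+\sigma_n$ with $\sum\sigma_n<\infty$.

The argument [8, (3.16)] adds up the absolute differences $|\alpha_n-\alpha_{n-1}|$. For affine mappings this is wasteful, since the differences enter through a polynomial in which they may cancel. We ask how much of this cancellation survives for nonlinear mappings.

For $x_0=0$, (1.1) is a case of Halpern's iteration [7]
$$x_0=u,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n, \tag{1.2}$$
where now $S:C\to C$ is nonexpansive and $u\in C$. Given $\alpha=\{\alpha_n\}$, let $R_n(\alpha)$ be the supremum of $\|x_n-Sx_n\|$ over all $H,C,S,u$ such that $S$ has a fixed point $p$ with $\|u-p\|\le1$. Let $L_n(\alpha)$ be the same supremum restricted to affine $S:H\to H$.

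Convergence of (1.2) under (C1)–(C3) is due to Wittmann [17] and Xu [18], and Sabach and Shtern [16] obtained residuals of order $1/n$. For $\alpha_n=1/(n+2)$, Lieder [12] proved the exact bound $R_n=2/(n+1)$; see also Kim [9]. Park and Ryu [15] showed by an affine example that no deterministic method has a better dimension-free guarantee. In these results the affine and nonlinear worst cases coincide.

In general normed spaces, tight bounds were found by Bravo, Champion and Cominetti [2], Contreras and Cominetti [4], and Bravo, Cominetti and Lee [3]. There the choice $\alpha_n=1/(n+2)$ loses a factor of order $\log n$ in passing from affine to nonlinear mappings. Momentum methods tuned on linear problems can even fail to converge [11]. For Halpern's iteration in Hilbert spaces, however, we know of no earlier example in which $R_n/L_n$ is unbounded.

In this paper we prove that, for all large $n$,
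$$c\sqrt{\frac n{\log n}}\ \le\ \sup_\alpha\frac{R_n(\alpha)}{L_n(\alpha)}\ \le\ 4\sqrt{n+1}. \tag{1.3}$$
The examples have dimension $O(\log n)$, and a gap of order $n^{1/3}$ already occurs in $\mathbb R^3$. They depend on $n$. We then combine them into one control sequence satisfying (C1)–(C4) and one mapping of $\ell^2$, for which the gap is at least $c\sqrt n/(\log n)^3$ at every large $n$.

The idea is to perturb $1/(n+2)$ by oscillations whose frequencies drift. A fixed rotation resonates with them only briefly. A nonlinear mapping can read the time from one coordinate and stay in resonance, much as in autoresonance of oscillators [6]. To keep the mapping nonexpansive we use all dyadic frequencies at once. The orbit then resembles Assouad's embedding [1] of a line with the metric $|s-t|^{1/2}$, and a slight contraction of the slow coordinates compensates for the twisting of the fast ones.

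## 2. Preliminaries and lemmas

Constants, including those implied by $O(\cdot)$, are absolute unless stated otherwise. We identify $\mathbb C$ with the Euclidean plane.

Control sequences in $(0,1)$ correspond bijectively to positive *weights* $\{w_n\}$ with $w_0=1$, through
$$W_n=w_0+\dots+w_n,\qquad \alpha_n=w_{n+1}/W_{n+1}.$$
In these terms (1.2) becomes $W_{n+1}x_{n+1}=w_{n+1}u+W_nSx_n$. The weights $w_n\equiv1$ give $\alpha_n=1/(n+2)$. Put
$$Q_n(z)=(1-z)\sum_{\nu=0}^nw_\nu z^\nu,\qquad \|Q_n\|_\infty=\max_{|z|=1}|Q_n(z)|.$$

**Lemma 2.1** (Kirszbraun [10]). *A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

**Lemma 2.2** (Kusmin–Landau; see [13]). *Let $0<\lambda\le\pi$, and let $F$ be a real function on a finite interval of integers. Suppose that the differences $F(\nu+1)-F(\nu)$ are monotone, have one sign, and have modulus in $[\lambda,2\pi-\lambda]$. Then $|\sum_\nu e^{iF(\nu)}|\le4/\lambda$.*

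**Lemma 2.3.** *For every control sequence, $L_n(\alpha)=\|Q_n\|_\infty/W_n$.*

*Proof.* If $Sx=p+V(x-p)$ with $V$ linear and $\|V\|\le1$, then
$$x_n-Sx_n=W_n^{-1}P(V)(u-p),\qquad P(z)=(1-z)\sum_{\nu=0}^nw_\nu z^{n-\nu}.$$
On the unit circle $|P|=|Q_n|$. Von Neumann's inequality [14] states that $\|P(V)\|\le\max_{|z|=1}|P(z)|$. A plane rotation gives equality. $\square$

The next lemma supplies the coordinate that records the time.

**Lemma 2.4.** *Let $N\ge1$ be an integer and suppose that $|w_n-1|\le1/10$ for all $n$. Put*
$$\delta=\frac1{32N},\qquad r=1-\delta,\qquad \rho=2^{-12},\qquad \psi(\tau)=r\min\{\tau,1-\rho\}.$$
*Define $\tau_0=1$, $\tau_{n+1}=\alpha_n+(1-\alpha_n)\psi(\tau_n)$, and*
$$s(m,n)=(\tau_m-\tau_n)^2-(\psi(\tau_m)-\psi(\tau_n))^2\ge0.$$
*There is a constant $c_0\in(0,1)$ such that, for $N\le n\le4N$,*

(i) *$s(m,n)\ge c_0(n-m)^2/N^3$ if $N/2\le m\le n$;*

(ii) *$s(m,n)\ge c_0/(m+1)$ if $0\le m<N/2$.*

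*Proof.* Note that $9/11\le(n+2)\alpha_n\le11/9$. Let $\bar\tau_n=W_n^{-1}\sum_{\nu\le n}w_\nu r^{n-\nu}$, which solves the same recursion with $\psi(\tau)$ replaced by $r\tau$. For $n\le4N$ we have $1\ge\bar\tau_n\ge r^n\ge7/8$ and
$$1-r\bar\tau_n\le\frac\delta{W_n}\sum_{\nu\le n}w_\nu(n+1-\nu)\le\frac{11}{18}\delta(n+2).$$
Hence
$$\bar\tau_n-\bar\tau_{n+1}=\delta\bar\tau_n-\alpha_n(1-r\bar\tau_n)\ge\Big(\frac78-\frac{121}{162}\Big)\delta\ge\frac\delta8. \tag{2.1}$$
The function $\psi$ is nondecreasing, $\psi(\tau)\le r\tau$, and $\psi(\bar\tau_n-\rho)=r(\bar\tau_n-\rho)$. Induction therefore gives
$$\bar\tau_n-\rho\le\tau_n\le\bar\tau_n. \tag{2.2}$$

(i) Let $N/2\le\nu\le4N$. Then $\tau_\nu\le1-2^{-9}<1-\rho$, so $\psi(\tau_\nu)=r\tau_\nu$. Also $\alpha_\nu\le79\delta$. By (2.1) and (2.2),
$$\tau_\nu-\tau_{\nu+1}\ge\delta/8-\rho(\delta+\alpha_\nu)\ge\delta/16.$$
Thus $s(m,n)=(1-r^2)(\tau_m-\tau_n)^2\ge\delta^3(n-m)^2/256$.

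(ii) Put $D=\min\{\tau_m,1-\rho\}-\tau_n$ and $v=\max\{\tau_m-1+\rho,0\}$. By (2.1) and (2.2), $D\ge2^{-9}-\rho\ge2^{-10}$. Therefore
$$s(m,n)=(D+v)^2-r^2D^2\ge2^{-20}(v+\delta).$$
It remains to show that $v+\delta\ge\rho/(2m+2)$. This is clear if $m=0$ or $\delta\ge\rho/(2m+2)$. Otherwise $\rho\alpha_\nu\ge\rho/(2m+2)>\delta$ for all $\nu<m$. For these $\nu$, the inequality $\tau_\nu\ge1-\rho$ implies
$$\tau_{\nu+1}=r(1-\rho)+\alpha_\nu\big(1-r(1-\rho)\big)\ge1-\rho-\delta+\rho\alpha_\nu\ge1-\rho.$$
By induction this holds up to $\nu=m-1$, where it gives $v+\delta\ge\rho\alpha_{m-1}\ge\rho/(2m+2)$. $\square$

## 3. Main results

We begin with the upper bound in (1.3). Its proof adapts the energy argument for $\alpha_n=1/(n+2)$ in [5, 12] to arbitrary weights.

**Theorem 3.1.** *For every control sequence and every $n\ge0$,*
$$R_n(\alpha)\le\frac4{W_n}\Big(w_n+\sum_{\nu<n}|w_{\nu+1}-w_\nu|\Big)\le4\sqrt{n+1}\,L_n(\alpha).$$

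*Proof.* Translate so that $u=0$. By induction $\|x_\nu-p\|\le\|p\|\le1$, so $\|x_\nu\|\le2$ and $\|Sx_\nu\|\le2$. Put
$$g_\nu=\|x_\nu-Sx_\nu\|,\qquad q_\nu=\|x_\nu\|^2-\|Sx_\nu\|^2.$$
Then $|q_\nu|\le4g_\nu$ and $q_0=-g_0^2$.

With $\beta=W_\nu/W_{\nu+1}$ we have $x_{\nu+1}=\beta Sx_\nu$, so for every $y\in H$,
$$\|x_{\nu+1}-y\|^2=\beta\|Sx_\nu-y\|^2+(1-\beta)\|y\|^2-\beta(1-\beta)\|Sx_\nu\|^2.$$
Apply this with $y=Sx_{\nu+1}$ and with $y=x_\nu$, and use $\|Sx_\nu-Sx_{\nu+1}\|\le\|x_{\nu+1}-x_\nu\|$. The result is
$$g_{\nu+1}^2\le\beta^2g_\nu^2+(1-\beta)(\beta q_\nu-q_{\nu+1}).$$
Multiplying by $W_{\nu+1}^2$ and summing over $\nu<m$, we obtain
$$W_m^2g_m^2\le\sum_{\nu<m}(w_{\nu+1}-w_\nu)W_\nu q_\nu-w_mW_mq_m.$$
Choose $m\le n$ maximizing $W_mg_m$. Then
$$W_ng_n\le W_mg_m\le4\Big(w_m+\sum_{\nu<m}|w_{\nu+1}-w_\nu|\Big)\le4\Big(w_n+\sum_{\nu<n}|w_{\nu+1}-w_\nu|\Big).$$
The last bracket is the sum of the moduli of $n+1$ coefficients of $Q_n$. By the Cauchy–Schwarz inequality and Parseval's identity, it is at most $\sqrt{n+1}\,\|Q_n\|_\infty$. Lemma 2.3 finishes the proof. $\square$

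For the lower bounds we use the following data.

- $N\ge1$ is an integer and $0<t\le1$.
- The pair $(J,\Omega)$ is one of
$$\text{(I)}\quad J=0,\quad \Omega=N^{-1/3};\qquad\qquad\text{(II)}\quad J=\lceil\log_2(4N)\rceil,\quad \Omega=\frac{2^{-14}}{J+1}.$$
- $K=t\sqrt{\Omega/N}$ and $K_j=2^{j/2}K$ for $0\le j\le J$.
- $\omega_n=1$ for $n\le N$, $\ \omega_n=1+\Omega(n-N)/N$ for $N\le n\le2N$, and $\omega_n=1+\Omega$ for $n\ge2N$.
- $\varphi_n=\sum_{0\le\nu<n}\omega_\nu$.
- $h_n=\sum_{j=0}^JK_j\cos(2^{-j}\varphi_n)$ for $N<n\le2N$, and $h_n=0$ otherwise.

In both cases $\sum_jK_j\le t$. In case (II) this follows from $\sum_jK_j\le4\sqrt{8N}\,K$. In particular $|h_n|\le t$.

First we show that adding $h_n$ to the weights has little effect on affine mappings.

**Proposition 3.2.** *There is a constant $B_0$ such that $|(1-z)\sum_{\nu\le n}h_\nu z^\nu|\le B_0t$ for all $n$ and all $|z|=1$.*

*Proof.* By conjugation we may take $z=e^{i\theta}$ with $0<\theta\le\pi$. Since $|1-z|\le\theta$, it suffices to bound $\theta\sum_{j,\pm}K_j|\Sigma_j^\pm|$, where
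$$\Sigma_j^\pm=\sum_{N<\nu\le\min\{n,2N\}}e^{i(\nu\theta\pm2^{-j}\varphi_\nu)}.$$
The phase differences $\theta\pm2^{-j}\omega_\nu$ are monotone in $\nu$. For the plus sign they lie in $[\theta,\pi+2]$. For the minus sign, if $2^j\theta\notin[1/2,4]$, they have one sign and modulus in $[\theta/2,\pi]$. In these cases Lemma 2.2 gives $|\Sigma_j^\pm|\le16/\theta$, so the total contribution is $O(t)$.

There remain at most four sums $\Sigma_j^-$, each with $\theta\le4\cdot2^{-j}$. Put $\lambda=(2^{-j}\Omega/N)^{1/2}\le1$. The phase differences form an arithmetic progression in $[-2,\pi]$ with step $-\lambda^2$. At most $2/\lambda+1$ of them have modulus below $\lambda$. The other indices form at most two intervals to which Lemma 2.2 applies. Hence $|\Sigma_j^-|\le11/\lambda$, and
$$\theta K_j|\Sigma_j^-|\le44\cdot2^{-j}\cdot2^{j/2}K\,(2^jN/\Omega)^{1/2}=44t.\qquad\square$$

A nonlinear mapping, in contrast, can respond to the full amplitude $K$.

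**Proposition 3.3.** *Let the weights satisfy*

(a) *$|w_n-1|\le1/10$ and $\|Q_n\|_\infty\le3$ for all $n$;*

(b) *$w_n=1+h_n$ for $N<n\le2N$.*

*Then there are a nonexpansive mapping $S$ of $\mathbb R\times\mathbb C^{J+1}$ into itself with $S0=0$, and a unit vector $u$, for which the iterates (1.2) satisfy*
$$\|x_n-Sx_n\|\ge c_1K-\frac{c_2}N,\qquad 2N\le n\le4N.$$
*Here $c_1,c_2>0$ are absolute constants.*

*Proof.* We use $\delta,r,\psi,\tau_n$ and $s(m,n)$ from Lemma 2.4. Put $b_0=1$ and $b_j=(J+1)^{-1/2}$ for $1\le j\le J$, so that $\sum b_j^2\le2$. Let $\varepsilon\in(0,1)$ be a constant to be fixed in Step 1. Define
$$\zeta_{0,j}=\varepsilon b_j,\qquad \zeta_{n+1,j}=\alpha_n\varepsilon b_j+(1-\alpha_n)\,re^{i2^{-j}\omega_n}\zeta_{n,j},$$
and
$$x_n=\big(\tau_n,(\zeta_{n,j})_j\big),\qquad y_n=\big(\psi(\tau_n),(re^{i2^{-j}\omega_n}\zeta_{n,j})_j\big),\qquad u=x_0.$$
Then $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$ and $|\zeta_{n,j}|\le\varepsilon b_j$. We shall find a nonexpansive $S$ with $Sx_n=y_n$ for $n\le4N$. The proof has three steps.

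**Step 1.** We show that, for a constant $B\ge1$ independent of $\varepsilon$,
$$\zeta_{n,j}=\varepsilon b_j\big(a_nK_je^{i2^{-j}\varphi_n}+e_{n,j}\big),\qquad |e_{n,j}|\le\frac{B\,2^j}{n+1}, \tag{3.1}$$
where
$$a_n=\frac1{2W_n}\sum_{N<\nu\le\min\{n,2N\}}r^{n-\nu}\in[0,1].$$

Solving the recursion gives
$$\zeta_{n,j}=\frac{\varepsilon b_j}{W_n}\,e^{i2^{-j}\varphi_n}\sum_{\nu\le n}r^{n-\nu}w_\nu e^{-i2^{-j}\varphi_\nu}.$$
The factors $r^{n-\nu}$ are monotone and lie in $[0,1]$. By Abel summation it suffices to show that the sequence
$$w_\nu e^{-i2^{-j}\varphi_\nu}-\tfrac12K_j\mathbf 1_{\{N<\nu\le2N\}} \tag{3.2}$$
has partial sums $O(2^j)$.

On each of the ranges $\nu\le N$ and $\nu>2N$, the phase $2^{-j}\varphi_\nu$ is affine in $\nu$, with slope $\theta\in[2^{-j},2^{1-j}]$. By (a), the sum of (3.2) over any interval in these ranges has modulus at most $6/|1-e^{i\theta}|=O(2^j)$.

On $N<\nu\le2N$, use (b) and expand the cosines. The constant term cancels. What remains is a combination of sequences $e^{i\lambda\varphi_\nu}$, where $\lambda$ is $-2^{-j}$ or a nonzero number $\pm2^{-l}-2^{-j}$. The moduli of the coefficients sum to at most $2$. In every case $2^{-j-1}\le|\lambda|\omega_\nu\le4$, and $\omega_\nu$ is monotone. Lemma 2.2 bounds the partial sums by $O(2^j)$, which proves (3.1).

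We now fix $\varepsilon$ by $2081B^2\varepsilon^2=c_0$.

**Step 2.** We show that $\|y_m-y_n\|\le\|x_m-x_n\|$ for $0\le m<n\le4N$.

Put $d=n-m$ and
$$\beta_j=2^{-j}(\omega_n-\omega_m),\qquad \Delta_j=|\zeta_{m,j}-\zeta_{n,j}|,\qquad \mu_j=\min\{|\zeta_{m,j}|,|\zeta_{n,j}|\},$$
$$E_j=|\zeta_{m,j}-e^{i\beta_j}\zeta_{n,j}|^2-\Delta_j^2.$$
Then $0\le\beta_j\le2^{-j}\Omega\min\{1,d/N\}$, and
$$\|y_m-y_n\|^2=(\tau_m-\tau_n)^2-s(m,n)+r^2\sum_j(\Delta_j^2+E_j).$$
Since $r^2(1+\delta)\le1$, it suffices to prove
$$\sum_jE_j\le\delta\sum_j\Delta_j^2+s(m,n). \tag{3.3}$$

We have two bounds for $E_j$. Expanding the square gives
$$E_j\le2\beta_j|\zeta_{m,j}||\zeta_{n,j}|. \tag{3.4}$$
The triangle inequality gives $|\zeta_{m,j}-e^{i\beta_j}\zeta_{n,j}|\le\Delta_j+\beta_j\mu_j$. As $1+2/\delta\le65N$, it follows that
$$E_j\le\tfrac\delta2\Delta_j^2+65N\beta_j^2\mu_j^2. \tag{3.5}$$

*Case 1: $n\le N$.* All $\beta_j$ vanish, so (3.3) holds.

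*Case 2: $n>N$ and $m<N/2$.* Here $a_m=0$. By (3.1), (3.4) and Lemma 2.4(ii),
$$\sum_jE_j\le\sum_j2\cdot2^{-j}\cdot\frac{\varepsilon b_jB2^j}{m+1}\cdot\varepsilon b_j\le\frac{4B\varepsilon^2}{m+1}\le s(m,n).$$

*Case 3: $n>N$ and $m\ge N/2$.* Now $|e_{m,j}|$ and $|e_{n,j}|$ are at most $2B2^j/N$. Call $j$ *small* if $\Omega\mu_j\le4B\varepsilon b_j2^j/N$, and *large* otherwise. For small $j$ we have $\beta_j\mu_j\le4B\varepsilon b_jd/N^2$, so (3.5) yields
$$\sum_{j\text{ small}}E_j\le\frac\delta2\sum_j\Delta_j^2+2080B^2\varepsilon^2\frac{d^2}{N^3}. \tag{3.6}$$

With the choice (I), $\Omega K=t/N$ and hence $\Omega\mu_0\le\varepsilon(1+2B)/N$. The only index is then small, and (3.3) follows from (3.6) and Lemma 2.4(i).

Consider the choice (II). If $j$ is large, the error term $\varepsilon b_je_{\nu,j}$ in (3.1) has modulus at most $|\zeta_{\nu,j}|/2$ for $\nu=m,n$. Hence $|\zeta_{\nu,j}|\le2\varepsilon b_ja_\nu K_j$ for these $\nu$. Since $2^{-j}K_j^2=K^2$, (3.4) gives
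$$\sum_{j\text{ large}}E_j\le\frac{16\,\Omega}N\,\varepsilon^2a_ma_nK^2d. \tag{3.7}$$

One coordinate suffices to absorb this sum. Choose $l$ with $d\le2^l<2d$. Then $0\le l\le J$, because $1\le d\le4N\le2^J$. The angle $\theta=2^{-l}(\varphi_n-\varphi_m)$ lies in $[1/2,2]$, so
$$|a_m-a_ne^{i\theta}|^2\ge2a_ma_n(1-\cos\theta)\ge a_ma_n/5.$$
Using (3.1), $K_l^2\ge K^2d$ and $(J+1)^{-1}\le b_l^2\le1$, we get
$$\frac{\varepsilon^2a_ma_nK^2d}{5(J+1)}\le\Big(\Delta_l+\frac{8B\varepsilon d}N\Big)^2\le2\Delta_l^2+128B^2\varepsilon^2\frac{d^2}{N^2}.$$
Insert this into (3.7) and recall that $\Omega(J+1)=2^{-14}$. Then
$$\sum_{j\text{ large}}E_j\le\frac\delta2\Delta_l^2+B^2\varepsilon^2\frac{d^2}{N^3}.$$
Together with (3.6), this gives $\sum_jE_j\le\delta\sum_j\Delta_j^2+c_0d^2/N^3$. Lemma 2.4(i) now yields (3.3).

**Step 3.** We define $S$ and estimate the residual.

Clearly $\|y_n\|\le\|x_n\|$. By Step 2, the assignment $0\mapsto0$, $x_n\mapsto y_n$ $(0\le n\le4N)$ is well defined and nonexpansive. Let $S$ be an extension given by Lemma 2.1. Its iterates (1.2) coincide with $x_n$ for $n\le4N$.

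Let $2N\le n\le4N$. Then $a_n\ge\frac78N/(11N)>1/13$. Also $|1-re^{i\omega_n}|\ge\sin\omega_n\ge4/5$, since $\omega_n\in[1,2]$. The coordinate $j=0$ gives
$$\|x_n-Sx_n\|\ge\frac45|\zeta_{n,0}|\ge\frac45\varepsilon\Big(\frac K{13}-\frac BN\Big).$$
Finally $1\le\|u\|\le2$. Rescaling $u$ and $S$ makes $u$ a unit vector and divides the residual by at most $2$. $\square$

We can now prove the lower bound in (1.3).

**Theorem 3.4.** *There are constants $c>0$ and $n_0$ with the following property. For each $n\ge n_0$ and each case below, there exist a control sequence with $L_m(\alpha)\le4/(m+1)$ for all $m$, a nonexpansive $S:\mathbb R^d\to\mathbb R^d$ with $S0=0$, and a unit vector $u$, such that*

(i) *$d=3$ and $\|x_n-Sx_n\|\ge c\,n^{-2/3}$;*

(ii) *$d\le2\log_2n+7$ and $\|x_n-Sx_n\|\ge c\,(n\log n)^{-1/2}$.*

*In particular, (1.3) holds.*

*Proof.* Take $N=\lfloor n/2\rfloor$, $t=\min\{1/10,1/B_0\}$ and $w_\nu=1+h_\nu$ for all $\nu$. By Proposition 3.2, $\|Q_m\|_\infty\le2+B_0t\le3$. Lemma 2.3 gives the bound for $L_m(\alpha)$, and Proposition 3.3 applies with $d=2J+3$.

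With the choice (I), $K=tN^{-2/3}$. With the choice (II), $K=2^{-7}t\,(N(J+1))^{-1/2}$. In both cases $NK\to\infty$, which proves (i) and (ii). Part (ii) and Theorem 3.1 give (1.3). $\square$

Next we remove the dependence of the example on $n$.

**Theorem 3.5.** *For each $\eta\in(0,1)$ there is a control sequence with the following properties.*

(i) *$n\alpha_n\to1$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Thus* (C1), (C2), (C4) *and both forms of* (C3) *hold.*

(ii) *For all $n$, $\ L_n(\alpha)\le(2+\eta)/(n+1)$ and $R_n(\alpha)\le12/\sqrt{n+1}$.*

(iii) *There are a nonexpansive $S:\ell^2\to\ell^2$ with $S0=0$, a unit vector $u$, and $c_\eta>0$ such that*
$$\|x_n-Sx_n\|\ge\frac{c_\eta}{\sqrt n\,(\log n)^3}\qquad\text{for all large }n.$$

*Proof.* Choose $t_*\in(0,1/10]$ with $(2+3B_0t_*)/(1-t_*)\le2+\eta$. For $l\ge1$, let $h^{(l)}$ be the sequence $h$ defined by the choice (II) with $N=2^l$ and $t=t_*l^{-3/2}$. These sequences are supported in the disjoint intervals $(2^l,2^{l+1}]$. Put
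$$w_n=1+\sum_{l\ge1}h_n^{(l)}.$$
Then $|w_n-1|\le t_*$ and $w_n\to1$. Since $\sum l^{-3/2}<3$, Proposition 3.2 gives $\|Q_n\|_\infty\le2+3B_0t_*\le3$ for all $n$.

(i) From $w_n\to1$ we get $n\alpha_n\to1$. Parseval's identity gives $\sum|w_{n+1}-w_n|^2\le9$. Moreover,
$$\alpha_n-\alpha_{n-1}=\frac{w_{n+1}-w_n}{W_{n+1}}-\alpha_{n-1}\alpha_n. \tag{3.8}$$
The first term is absolutely summable by the Cauchy–Schwarz inequality, and the second is $O(n^{-2})$.

(ii) This follows from Lemma 2.3 and Theorem 3.1.

(iii) For every $l$, our weights satisfy the hypotheses of Proposition 3.3 with $h=h^{(l)}$. Let $H_l,S_l,u_l$ be the resulting space, mapping and unit vector. On the Hilbert sum $\bigoplus_lH_l\cong\ell^2$ define
$$S\big((\xi_l)_l\big)=\big(l^{-1}S_l(l\xi_l)\big)_l,\qquad u=(l^{-1}u_l)_l.$$
Then $S$ is nonexpansive and $S0=0$. The $l$-th component of its $n$-th iterate is $l^{-1}$ times the $n$-th iterate for $(S_l,u_l)$. Hence, for $2^{l+1}\le n\le2^{l+2}$,
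$$\|x_n-Sx_n\|\ge\frac1l\left(\frac{2^{-7}c_1t_*}{l^{3/2}\sqrt{2^l(l+3)}}-\frac{c_2}{2^l}\right).$$
This is the required bound for large $l$. A final rescaling makes $\|u\|=1$. $\square$

We now return to the minimum-norm algorithm of [8].

**Corollary 3.6.** *Let $0\le k<1$, let $C=H=\ell^2$, and let $\{\alpha_n\}$ be as in Theorem 3.5. Consider (1.1) with $x_0=0$, for $k$-strictly pseudocontractive mappings $T$ having a fixed point of norm at most one.*

(i) *For every such $T$, both $\|x_n-Tx_n\|$ and $\|x_{n+1}-x_n\|$ are $O(n^{-1/2})$. If $T$ is affine, both are $O(1/n)$. The constants depend only on $k$.*

(ii) *For some such $T$ and some $c>0$, both quantities are at least $c\,n^{-1/2}(\log n)^{-3}$ for all large $n$. Moreover, there is $v\in H$ with*
$$\limsup_{n\to\infty}\sqrt n\,(\log n)^4\,|\langle x_{n+1}-x_n,v\rangle|=\infty.$$

*Proof.* We have $I-T=(I-S)/(1-k)$ and
$$x_{n+1}-x_n=(Sx_n-x_n)-\alpha_nSx_n,\qquad \|\alpha_nSx_n\|=O(1/n).$$
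So (i) follows from Theorem 3.5(ii). For (ii), translate the example of Theorem 3.5(iii) so that its anchor is the origin, and put $T=(S-kI)/(1-k)$. The vector $v$ exists by the uniform boundedness principle. $\square$

**Remark 3.7.** (1) For (1.2) with $\|u-p\|\le1$, the argument of [8, (3.16)] gives
$$\|x_{n+1}-x_n\|\le(1-\alpha_n)\|x_n-x_{n-1}\|+2|\alpha_n-\alpha_{n-1}|,$$
and this holds in every normed space. Multiply by $W_{n+1}$, sum, and use (3.8). For the sequence of Theorem 3.5 the result is $\|x_{n+1}-x_n\|=O(n^{-1/2})$. By Corollary 3.6, no use of Hilbert space geometry can improve this by more than a power of $\log n$, although cancellation gives $O(1/n)$ for all affine mappings. The same limitation applies to the rate of weak asymptotic regularity.

(2) The exponent $1/2$ in (1.3) is exact, but a factor $\sqrt{\log n}$ remains between the two bounds. We do not claim that the power of the logarithm in Theorem 3.5, or the exponent $2/3$ in dimension three, is optimal.

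## References

[1] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France **111** (1983), 429–448.

[2] M. Bravo, T. Champion and R. Cominetti, *Universal bounds for fixed point iterations via optimal transport metrics*, Appl. Set-Valued Anal. Optim. **4** (2022), 293–310.

[3] M. Bravo, R. Cominetti and J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996 (2026).

[4] J. P. Contreras and R. Cominetti, *Optimal error bounds for non-expansive fixed-point iterations in normed spaces*, Math. Program. **199** (2023), 343–374.

[5] J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, in: Proc. COLT 2020, arXiv:2002.08872.

[6] J. Fajans and L. Friedland, *Autoresonant (nonstationary) excitation of pendulums, Plutinos, plasmas, and other nonlinear oscillators*, Amer. J. Phys. **69** (2001), 1096–1102.

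[7] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[8] J. S. Jung, *Some algorithms for solving optimization problems in Hilbert spaces*, J. Nonlinear Convex Anal. **16** (2015), 21–35.

[9] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program. **190** (2021), 57–87.

[10] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math. **22** (1934), 77–108.

[11] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016), 57–95.

[12] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. **15** (2021), 405–418.

[13] L. J. Mordell, *On the Kusmin–Landau inequality for exponential sums*, Acta Arith. **4** (1958), 3–9.

[14] J. von Neumann, *Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes*, Math. Nachr. **4** (1951), 258–281.

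[15] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, in: Proc. ICML 2022, arXiv:2201.11413.

[16] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim. **27** (2017), 640–660.

[17] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math. **58** (1992), 486–491.

[18] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. **66** (2002), 240–256.
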